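# Pairwise Kernels, Polygons, and the Best Error Rate on the Checker Board Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairwise Support Vector Machine decides whether two examples belong to the same class. We ask how small its error can be on the checker board task if the standard kernel is a polynomial of degree $p$. For $m\ge3$ intervals on a line, the best equal error rate of the tensor learning pairwise kernel is $\exp(-(\pi+o(1))p/\sqrt{m-2})$, whatever the lengths of the intervals. For the $m\times m$ board, the exponent is $\pi/m$ up to a factor that tends to one as $m$ grows. These results come from a theorem on polygons. For every convex polygon with $N$ vertices, the least area on which the sign of a polynomial of degree $d$ disagrees with the polygon is $\exp(-(\pi+o(1))d/\sqrt N)$.

**Keywords.** Pairwise Kernels, Checker Board Task, Polynomial Threshold Functions, Amoebas, Monge–Ampère Measures

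**Mathematics Subject Classification 2020:** 68T10, 41A44, 14P05, 32W20

# 1 Introduction

Brunner et al. [2011] compare symmetric pairwise kernels by the information they lose and test them on the checker board task. There, two points of the plane form a positive pair if they lie in the same unit square. A kernel that loses no information did not perform well, whereas the lossy metric learning pairwise kernel performed best. This raises the question of what accuracy these kernels can reach at all, and how it depends on the degree of the standard kernel and on the number of classes.

A linear multiclass classifier solves the checker board task exactly. The pairwise problem is harder because the set of positive pairs has corners. Minsky and Papert [1969] showed that polynomials of bounded degree cannot represent a quadrant in sign on growing grids. On an $n\times n$ grid, degree $O(\log n)$ is sufficient [Beigel et al., 1995], and this order is necessary [Sherstov, 2013]. A related local question on sharp turns of algebraic curves is studied by Zhang [2013].

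Our concern is the cost of many corners. For an intersection of $N$ half planes, the usual construction approximates each sign by a rational function of Newman [1964]. It reaches error $\varepsilon$ with degree $O(N\log N\log(1/\varepsilon))$ [Beigel et al., 1995, Klivans et al., 2004]. See Diakonikolas et al. [2026] for a recent use of such polynomials. We are not aware of an earlier lower bound in the plane in which the factor of $\log(1/\varepsilon)$ grows with $N$.

We prove that the optimal factor is exactly $\sqrt N/\pi$ for every convex polygon with $N$ vertices. Thus the dependence on $N$ is a square root, and neither the angles nor the positions of the vertices matter. For pairwise kernels and a large number $k$ of classes, it follows that the error exponent is close to $\pi/\sqrt k$, both on a line and on the checker board.

Several ideas are borrowed. The lower bound starts from the inequality of Passare and Rullgård [2004] for amoebas. The product of four signs in Lemma 2 and the sign pattern in Lemma 4 are familiar from Harnack curves and dimers [Mikhalkin and Rullgård, 2001, Kenyon et al., 2006]. These tools work in a single system of coordinates. Our main work is to show that corners in arbitrary positions draw on one common budget, and that all of this budget can be used. Here, Lemma 1 is in the spirit of the regularization of Demailly [1992]. The first step of Theorem 6 uses a scaling like that of Forster [2002] and is an elementary analogue of the variational method of Boucksom et al. [2015].

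Section 2 fixes the setting. Section 3 proves the results on polygons, and Section 4 applies them to pairwise kernels. Section 5 lists what remains open.

# 2 Pairwise Kernels of Polynomial Type

We use the standard kernel $k(a,b)=(\langle a,b\rangle+1)^p$ and the following pairwise kernels of Brunner et al. [2011], evaluated at $((a,b),(c,d))$:

$$\begin{aligned}
K_{SD}&=\tfrac12\big(k(a,c)+k(a,d)+k(b,c)+k(b,d)\big),\\
K_{ML}&=\tfrac14\big(k(a,c)-k(a,d)-k(b,c)+k(b,d)\big)^2,\\
K_{TL}&=\tfrac12\big(k(a,c)k(b,d)+k(a,d)k(b,c)\big).
\end{aligned}$$

Moreover, $K_{DS}=K_{SD}+K_{ML}$ and $K_{TM}=K_{TL}+K_{ML}$. A decision function is a bias plus a finite linear combination of functions $K((a,b),\cdot)$.

Let $\mathcal S_p$ be the space of polynomials $g(u,v)=g(v,u)$ of degree at most $p$ in each of the examples $u$ and $v$. The decision functions of $K_{TL}$ are exactly the elements of $\mathcal S_p$. Those of $K_{ML}$ are the functions

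$$g(u,u)+g(v,v)-2g(u,v)+\text{const},\qquad g\in\mathcal S_p.$$

Hence all five kernels yield polynomials of total degree at most $2p$. Furthermore, all of them except $K_{SD}$ yield every function

$$\|u-v\|^2g(u,v),\qquad g\in\mathcal S_{p-2},\tag{1}$$

because it belongs to $\mathcal S_p$ and vanishes for $u=v$.

Examples are drawn independently and uniformly from an interval or a square. A pair is misclassified unless the decision function has strictly the right sign. Let $e_p$ be the infimum, over all decision functions, of the larger of the false match rate and the false non match rate. We call $e_p$ the *best equal error rate*. For a fixed task, it agrees up to constant factors with the infimum of the volume of misclassified pairs.

# 3 Polynomials and Corners

Subsection 3.1 provides a lemma that is needed in both directions. The lower bound on the error is proved in Subsection 3.2. Subsection 3.3 supplies polynomials with prescribed signs, and Subsection 3.4 combines them.

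A *corner* of $S\subset\mathbb R^2$ is the origin of an invertible real affine chart $z=(x,y)$ such that, in the square $|x|,|y|<1$, either $S$ or its complement agrees with $\{x>0,\ y>0\}$ up to a null set. Charts are extended to $\mathbb C^2$. The *right sign* is positive on $S$ and negative elsewhere. We write $\operatorname{Log}z=(\log|x|,\log|y|)$ and

$$\Omega_\kappa:=\{\omega\in\mathbb R^2:\ \omega_1<0,\ \omega_2<0,\ \omega_1+\omega_2>-\kappa\}.$$

Area is denoted by $|\cdot|$, so $|\Omega_\kappa|=\kappa^2/2$. Positive constants $c,C$ do not depend on $d$.

The Monge–Ampère measure of a convex function $\varphi$ is $\mu_\varphi(E):=|\partial\varphi(E)|$. It is weakly continuous under locally uniform convergence of $\varphi$. Almost everywhere, $\varphi$ has a second order Taylor expansion, and the determinant of its Hessian is the density of the absolutely continuous part of $\mu_\varphi$ [Gutiérrez, 2001, Villani, 2003].

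## 3.1 Expansions at Several Corners

Let $z_1,\dots,z_N$ be charts with distinct origins. They may depend on $d$, provided that they converge to charts with distinct origins. The *position* of a point at the $k$th corner is $\omega^k:=d^{-1}\operatorname{Log}z_k$.

For infinitely many $d$, let $\mathcal G_d$ be a compact set of real polynomials of degree at most $d$ that contains a nonzero element. Write $G=\sum_\nu c_{k,\nu}(G)z_k^\nu$ and define

$$C_{k,\nu}:=\max_{G\in\mathcal G_d}|c_{k,\nu}(G)|,\qquad
\varphi_{k,d}(\omega):=d^{-2}\log\max_\nu C_{k,\nu}e^{d\langle\nu,\omega\rangle}.$$

These functions are convex and 1-Lipschitz. A change of chart alters the largest coefficient by a factor $e^{O(d)}$. Therefore, after scaling $\mathcal G_d$ and passing to a subsequence, each $\varphi_{k,d}$ converges locally uniformly to a convex function $\varphi_k$. We always assume that this has been done.

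The *gap* of $\nu$ at $\omega$ is the nonnegative number $\varphi_{k,d}(\omega)-d^{-2}\log(C_{k,\nu}e^{d\langle\nu,\omega\rangle})$. For every $\omega'$ we have $\varphi_{k,d}(\omega')\ge\varphi_{k,d}(\omega)-\text{gap}+\langle\nu/d,\omega'-\omega\rangle$. Consequently,

$$\omega_d\to\omega,\quad \nu_d/d\to\xi,\quad \text{gap of }\nu_d\text{ at }\omega_d\to0\qquad\Longrightarrow\qquad\xi\in\partial\varphi_k(\omega).\tag{2}$$

Fix a compact set $A\subset\Omega_\kappa$. For $l\ne k$, take a real affine function with bounded coefficients that equals 1 at the $k$th origin and 0 at the $l$th. Let $h_k$ be a sufficiently high fixed power of the product of these functions. For large $d$,

$$h_k=1+O(e^{-cd})\ \text{ if }\omega^k\in A,\qquad |h_k|\le e^{-(\kappa+1)d}\ \text{ if }\omega^l\in A,\ l\ne k.\tag{3}$$

The next lemma removes cancellation between monomials at a small cost in degree, without disturbing the other corners.

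**Lemma 1.** *Let $0<\varepsilon<1$. For large $d$ there are families $\mathcal F_d$ of $O(d^2)$ real polynomials of degree at most $(1+C_A\varepsilon)d$, where $C_A$ is independent of $\varepsilon$, with the following property. If $\omega_0\in\operatorname{int}A$ and $\partial\varphi_k(\omega_0)$ has diameter less than $\varepsilon$, then $\omega_0$ has a neighborhood $U\subset A$ such that*

$$d^{-2}\log\max_{F\in\mathcal F_d}|F|=\varphi_k(\omega^k)+o(1)\tag{4}$$

*uniformly for points of $\mathbb C^2$ with $\omega^k\in U$. If $\varphi_k$ is differentiable at $\omega_0$, there are also $F_d\in\mathcal F_d$ such that, uniformly for these points,*

$$d^{-2}\log|F_d|=\varphi_k(\omega_0)+\langle\nabla\varphi_k(\omega_0),\omega^k-\omega_0\rangle+o(1).\tag{5}$$

*Proof.* Put $r:=\lceil\varepsilon d\rceil$ and $\Lambda(\nu):=\prod_{j=1}^r(1-\nu_1^2/j^2)(1-\nu_2^2/j^2)$. For each $k$ and each exponent $\alpha$, choose $G\in\mathcal G_d$ with $|c_{k,\alpha}(G)|=C_{k,\alpha}$. Let $\mathcal F_d$ consist of the polynomials

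$$F_{k,\alpha}:=h_k^{4r}\sum_\nu\Lambda(\nu-\alpha)c_{k,\nu}(G)z_k^\nu.$$

Their number and degrees are as claimed.

Firstly, we show that $d^{-2}\log|F_{k,\alpha}|\le\varphi_l(\omega^l)+o(1)$ whenever $\omega^l\in A$. For $l=k$, this follows from (3) and $|\Lambda(\nu-\alpha)|\le d^{4r}=e^{o(d^2)}$.

For $l\ne k$, equip the polynomials of degree at most $d$ with the norm $\sum_\nu|c_{l,\nu}|e^{d\langle\nu,\omega^l\rangle}$. The operators $E_1=x_k\partial_{x_k}$ and $E_2=y_k\partial_{y_k}$ are vector fields with affine coefficients in the $l$th chart. Their norms are therefore at most $Cde^{\kappa d}$. We have $F_{k,\alpha}=h_k^{4r}\Lambda(E-\alpha)G$, and $\Lambda(E-\alpha)$ is a product of $4r$ operators $1\pm(E_i-\alpha_i)/j$. Its norm is at most $(Cde^{\kappa d})^{4r}$, which is absorbed by $h_k^{4r}$ because of (3).

Secondly, there are $\gamma>0$ and a neighborhood $U$ of $\omega_0$ such that, for large $d$, any two exponents with gap at most $\gamma$ at a common point of $U$ have distance at most $r$. Otherwise, (2) would give two elements of $\partial\varphi_k(\omega_0)$ at distance at least $\varepsilon$.

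Now $\Lambda(0)=1$, and $\Lambda$ vanishes at all other lattice points of norm at most $r$. If $\alpha$ has gap at most $\gamma/2$ at $\omega^k\in U$, all other surviving terms of $F_{k,\alpha}$ thus have gap greater than $\gamma$. Hence

$$|F_{k,\alpha}|=(1+o(1))\,C_{k,\alpha}|z_k^\alpha|.$$

Taking $\alpha$ with gap zero at $\omega^k$ proves (4). For (5), take $\alpha$ with gap zero at $\omega_0$. Gaps are 2-Lipschitz, so its gap is at most $\gamma/2$ on $U$ after shrinking $U$. Finally, $\alpha/d\to\nabla\varphi_k(\omega_0)$ by (2). □

## 3.2 The Lower Bound

The *amoeba* of a nonzero polynomial $P$ is the image under $\operatorname{Log}$ of its zeros in $(\mathbb C\setminus\{0\})^2$. Its *Ronkin function* $R(w)$ is the mean of $\log|P|$ over the torus $\operatorname{Log}z=w$. We use three known results.

* **(A)** The function $R$ is convex, and $\mu_R(E)\ge|E|/\pi^2$ for every Borel subset $E$ of the amoeba [Passare and Rullgård, 2004; Mikhalkin and Rullgård, 2001, Corollary 2].
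* **(B)** If $P=\sum c_\nu z^\nu$ has degree at most $d$, then $R(w)=\log\max_\nu|c_\nu|e^{\langle\nu,w\rangle}+O(d)$, with an absolute constant [Mahler, 1962].
* **(C)** Put $dd^c=(\mathrm i/\pi)\partial\bar\partial$. For continuous plurisubharmonic $\psi$, the positive measure $(dd^c\psi)^2$ is biholomorphically invariant and weakly continuous under locally uniform convergence. If $\psi\le D\log(1+\|z\|)+\text{const}$ on $\mathbb C^2$, its total mass is at most $D^2$ [Bedford and Taylor, 1976, Klimek, 1991].

If $\varphi$ is convex and $U$ is open, the mass of $(dd^c\varphi(\operatorname{Re}\zeta))^2$ on $U+\mathrm i(0,2\pi)^2$ equals $2\mu_\varphi(U)$. This is a direct computation for smooth $\varphi$ and follows in general by approximation.

**Lemma 2.** *If $P$ is real and the four values $P(\pm e^{w_1},\pm e^{w_2})$ have a negative product, then $w$ belongs to the amoeba of $P$.*

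*Proof.* Otherwise, $P=z^\nu e^{h}$ on the torus for some $\nu\in\mathbb Z^2$ and some continuous $h$. Since $P$ is real, $h(\bar z)-\overline{h(z)}$ takes values in $2\pi\mathrm i\mathbb Z$ and is therefore constant. Thus $e^h$ has the same sign at the four real points. The four values of $z^\nu$ have a positive product, which is a contradiction. □

**Theorem 3.** *Let $S$ have $N$ corners. Suppose that, for infinitely many $d$, a real polynomial $P_d$ of degree at most $d$ has the right sign in the $N$ squares outside a set of area $O(e^{-\tau d})$. Then $\tau\le\pi/\sqrt N$. This remains true if $S$ and its charts depend on $d$ as in Subsection 3.1.*

*Proof.* Assume $\tau>0$ and use Subsection 3.1 with $\mathcal G_d=\{P_d\}$ and $\kappa=\tau$. Let $R_{k,d}$ be the Ronkin function of $P_d$ in the $k$th chart. By (B), $d^{-2}R_{k,d}(d\,\cdot)$ converges locally uniformly to $\varphi_k$.

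Let $E\subset\Omega_\tau$ be compact. By Lemma 2, for almost every $\omega\in E$ such that $d\omega$ is outside the amoeba, one of the four real points with position $\omega$ has the wrong sign. The area element in the chart is $d^2e^{d(\omega_1+\omega_2)}\,\mathrm d\omega$. Hence the area of the set of such $\omega$ tends to zero. By (A) and weak continuity,

$$\mu_{\varphi_k}(E)\ge|E|/\pi^2.\tag{6}$$

By inner regularity, (6) holds for all Borel sets $E\subset\Omega_\tau$.

Now fix $A$ and $\varepsilon$, and let $U_k$ be the set of points of $\operatorname{int}A$ at which $\partial\varphi_k$ has diameter less than $\varepsilon$. This set is open and has full measure in $\operatorname{int}A$. With the family from Lemma 1, define

$$\psi_d:=\max\Big\{-d^3,\ \log\max_{F\in\mathcal F_d}|F|\Big\}.$$

Let $a_{k,d}$ be the mass of $(dd^c\psi_d)^2$ on $\{\omega^k\in U_k\}$. These $N$ sets are disjoint for large $d$. Therefore (C) gives $\sum_ka_{k,d}\le(1+C_A\varepsilon)^2d^2$.

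Substitute $z_k=(e^{d\zeta_1},e^{d\zeta_2})$ with $\zeta\in U_k+\mathrm i(0,2\pi)^2$. This map is locally biholomorphic and at most $d^2$-to-one. Thus the pullback of $d^{-2}\psi_d$ has Monge–Ampère mass at most $d^{-2}a_{k,d}$. By (4), this pullback converges locally uniformly to $\varphi_k(\operatorname{Re}\zeta)$. Hence (C) and (6) yield

$$\liminf d^{-2}a_{k,d}\ge2\mu_{\varphi_k}(U_k)\ge2|\operatorname{int}A|/\pi^2.$$

We sum over $k$, let $\varepsilon\to0$, and then let $A$ exhaust $\Omega_\tau$. The result is $N\tau^2/\pi^2\le1$. □

## 3.3 Polynomials with Gaussian Coefficients

Let $\chi(\nu):=(-1)^{(\nu_1+1)(\nu_2+1)}$. Let $\sigma(z)$ be $1$ on the open positive quadrant and $-1$ elsewhere.

**Lemma 4.** *Let $Q$ be positive definite with $\det Q<\pi^2$. For all $y\in\mathbb R^2$ and $s\in\{-1,1\}^2$,*

$$\sigma(s)\sum_{\nu\in\mathbb Z^2}\chi(\nu)s^\nu e^{-\langle Q(\nu-y),\nu-y\rangle/2}>0.$$

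*The left side is bounded away from zero if $Q$ ranges over a compact set of such matrices.*

*Proof.* Each of the four patterns $\sigma(s)\chi(\nu)s^\nu$ is a translate of $(-1)^{\nu_1\nu_2}$. It therefore suffices to prove the positivity of

$$\Theta_Q(y):=\sum_\nu(-1)^{\nu_1\nu_2}e^{-\langle Q(\nu-y),\nu-y\rangle/2}.$$

First let $\det Q=\pi^2$, and write $\langle Qw,w\rangle=q(w_1+\beta w_2)^2+\pi^2w_2^2/q$. Poisson summation in $\nu_1$, with $j=\nu_2$, gives

$$\Theta_Q(y)=\sqrt{\frac{2\pi}q}\sum_{l\equiv j\ (\mathrm{mod}\ 2)}\exp\Big(-\frac{\pi^2(l^2+(j-y_2)^2)}{2q}+\pi\mathrm il\big(y_1-\beta(j-y_2)\big)\Big).$$

Substituting $l=a-b$ and $j-y_2=a+b$ with $a,b\in\mathbb Z-y_2/2$, we obtain

$$\Theta_Q(y)=\sqrt{\frac{2\pi}q}\ \Big|\sum_a\exp\big(-(\pi^2/q+\pi\mathrm i\beta)a^2+\pi\mathrm iy_1a\big)\Big|^2.$$

This function is nonnegative and not identically zero.

If $\det Q<\pi^2$, write $Q=\theta Q_0$ with $0<\theta<1$ and $\det Q_0=\pi^2$. Then $\Theta_Q$ is a positive multiple of the convolution of $\Theta_{Q_0}$ with the Gaussian density of covariance $Q^{-1}-Q_0^{-1}$. Hence it is strictly positive. Uniformity follows from continuity and periodicity in $y$. □

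Let $\Gamma\subset\mathbb R^2$ be bounded, open, and convex, and let $\varrho$ be smooth and positive on $\overline\Gamma$. Put $a:=(2\int_\Gamma\varrho)^{1/2}$ and $\Delta:=\{\xi_1>0,\ \xi_2>0,\ \xi_1+\xi_2<a\}$. By the regularity theory of optimal transport [Caffarelli, 1992; Villani, 2003, Chapter 4], there is a smooth convex function $\Phi$ on $\Delta$ whose gradient is a diffeomorphism onto $\Gamma$ and satisfies $\varrho(\nabla\Phi)\det\nabla^2\Phi=1$. For $\nu\in d\Delta\cap\mathbb Z^2$, put $b_\nu:=e^{-d^2\Phi(\nu/d)}$. We define

$$P(z):=\sum_\nu\chi(\nu)b_\nu z^\nu,\qquad V(z):=\sum_{\nu_1,\nu_2\text{ even}}b_\nu z^\nu.\tag{7}$$

Both polynomials have degree at most $ad$.

**Lemma 5.** *Let $\Gamma'\subset\Gamma$ be compact. For large $d$ and all real $z$ with $d^{-1}\operatorname{Log}z=\nabla\Phi(\xi)\in\Gamma'$, the following statements hold.*

*(a) We have $b_\nu|z^\nu|\le Ce^{-c\|\nu-d\xi\|^2}V(z)$ for all $\nu$, and $b_\nu|z^\nu|\ge cV(z)$ if $\|\nu-d\xi\|\le2$. In particular, $|P(z)|\le CV(z)$.*

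*(b) If $\varrho>\pi^{-2}$ on $\Gamma'$, then $\sigma(z)P(z)\ge cV(z)$.*

*Proof.* Up to a positive factor independent of $\nu$, the number $b_\nu|z^\nu|$ equals

$$\exp\big(-d^2[\Phi(\nu/d)-\Phi(\xi)-\langle\nabla\Phi(\xi),\nu/d-\xi\rangle]\big).$$

The bracket is at least $c\|\nu/d-\xi\|^2$. This follows from Taylor's formula near $\xi$, and from convexity and the boundedness of $\Delta$ elsewhere. By Taylor's formula and this tail bound, the displayed sequence differs by $o(1)$ in $\ell^1(\mathbb Z^2)$ from the Gaussian with matrix $Q=\nabla^2\Phi(\xi)$ and center $d\xi$. This holds uniformly in $\xi$, and (a) follows. In case (b), we have $\det Q=1/\varrho<\pi^2$, so Lemma 4 applies. □

## 3.4 The Upper Bound

Let $S$ be an open convex polygon, possibly unbounded, with $N\ge1$ vertices. Let $B$ be a closed disc with the vertices in its interior. Each edge is defined by an affine function that is positive on $S$, and $X$ denotes the product of these functions. The chart $z_k$ consists of positive multiples of the two functions that vanish at the $k$th vertex.

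We first describe $S$ by two inequalities, an idea found in Bernig [1998]. The set $\overline S$ meets the closure of $\{X\ge0\}\setminus\overline S$ only in the vertices. Choose a smooth function that equals $x_k+y_k$ near the $k$th vertex and, apart from the vertices, is positive on the first set and negative on the second. Approximate it in $C^2(B)$ by a polynomial $Z$ with the same values and gradients at the vertices. A close enough approximation keeps these signs. Then, within $B$, the only common zeros of $X$ and $Z$ are the vertices, and

$$S=\{X>0,\ Z>0\},\qquad X\le CZ^2.\tag{8}$$

**Theorem 6.** *Let $0<\tau<\pi/\sqrt N$ and $M>0$. For all large $D$, some real polynomial of degree at most $D$ has the right sign at almost every point of $B$ with $|X|\ge e^{-\tau D}$ and $|Z|\ge e^{-MD}$.*

*Proof.* Fix $\kappa$ with $2\tau<\kappa<2\pi/\sqrt N$. Put $d:=\lceil\tau D/\kappa\rceil$ and $M':=\kappa\max\{1,M/\tau\}$. Call a point of $B$ *regular* if $|X|\ge e^{-\kappa d}$ and $|Z|\ge e^{-M'd}$.

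We will obtain the right sign at almost all regular points with a degree whose ratio to $d$ is as close to 2 as we wish. Since $2\tau<\kappa$, this degree is at most $D$. It suffices to do this along a subsequence of any given sequence of degrees.

*Step 1: distributing the available polynomials among the corners.* The space of real polynomials of degree at most $d$ has dimension $n\sim d^2/2$. For $k\le N$ and $w\in d\Omega_\kappa\cap\mathbb Z^2$, consider the positive definite quadratic form

$$q_{k,w}(G):=\sum_\nu c_{k,\nu}(G)^2e^{2\langle\nu,w\rangle}.$$

The number of these forms is $J\sim N\kappa^2d^2/2$. Minimize $\log\det q$ over all $q=\sum e^{t_{k,w}}q_{k,w}$ with $\sum t_{k,w}=0$. A minimum exists because, for fixed $d$, we have $\log\det q\ge n\max t_{k,w}-\text{const}$. At the minimum, the numbers $\operatorname{tr}(q^{-1}e^{t_{k,w}}q_{k,w})$ are all equal. Their sum is $n$, so each is $n/J$.

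Let $\mathcal G_d:=\{G:q(G)\le1\}$ and $p_{k,w,\nu}:=e^{t_{k,w}}e^{2\langle\nu,w\rangle}C_{k,\nu}^2$. Then

$$\sum_\nu p_{k,w,\nu}=n/J,\qquad\sum_wp_{k,w,\nu}\le1.\tag{9}$$

The equality is the trace condition, since $C_{k,\nu}$ is the dual norm of the functional $c_{k,\nu}$. The inequality follows by evaluating $q$ at a polynomial that attains $C_{k,\nu}$.

Fix $k$, and call $\nu$ *active* at $w$ if $p_{k,w,\nu}\ge d^{-3}$. As all these numbers are at most 1, an active exponent has gap $O(d^{-2}\log d)$ at $w/d$. Scaling $\mathcal G_d$ does not change gaps, so we may pass to the limits $\varphi_k$ of Subsection 3.1.

Let $E\subset\Omega_\kappa$ be a closed square, and sum the equality in (9) over $w\in dE$. The inactive terms contribute $O(d)$. By the inequality in (9), at least $(|E|/(N\kappa^2)-o(1))d^2$ different exponents are active at some $w\in dE$. By (2), the corresponding points $\nu/d$ lie within distance $o(1)$ of the compact set $\partial\varphi_k(E)$. Hence $|\partial\varphi_k(E)|\ge|E|/(N\kappa^2)$, and therefore

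$$\det\nabla^2(2\varphi_k)\ge\frac4{N\kappa^2}>\frac1{\pi^2}\quad\text{almost everywhere in }\Omega_\kappa.\tag{10}$$

*Step 2: the right sign near almost every position.* Fix $\delta>0$ and a compact set $A\subset\Omega_\kappa$ with $|\Omega_\kappa\setminus\operatorname{int}A|<\delta/N$. Then fix $0<\varepsilon<1$, and take $\mathcal F_d$ from Lemma 1. With $r=\lceil\varepsilon d\rceil$ and $\beta:=\varepsilon/(2\kappa)$, define

$$L_{k,\alpha}:=h_k^re^{-\|\alpha-(r,r)\|^2/(2\beta)}z_k^\alpha\quad(\alpha\in\{0,\dots,r\}^2),\qquad
W:=\Big(\sum_{F\in\mathcal F_d}F^2\Big)\Big(\sum_{k,\alpha}L_{k,\alpha}^2\Big).$$

Put $\lambda(\omega):=\varepsilon(\omega_1+\omega_2)+\beta\|\omega\|^2/2$. For $\omega'\in[-\kappa,0]^2$, let $\alpha(\omega')$ be an admissible exponent nearest to $d((\varepsilon,\varepsilon)+\beta\omega')$. At a regular point, every position $\omega^k$ is within $O(1/d)$ of $[-\kappa,0]^2$. Completing the square gives

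$$|L_{k,\alpha(\omega')}|=|h_k|^r\exp\Big(d^2\big[\lambda(\omega^k)-\tfrac\beta2\|\omega^k-\omega'\|^2+o(1)\big]\Big).\tag{11}$$

The same computation shows that no exponent gives more than $\lambda(\omega^k)+o(1)$ in the bracket. Since $\lambda>-\kappa\varepsilon$ on $A$, (3) shows that the other corners contribute negligibly if $\omega^k\in A$. At such points, the second factor of $W$ is thus $\exp(d^2[2\lambda(\omega^k)+o(1)])$.

Let $\omega_0\in\operatorname{int}A$ be a point at which $\Psi:=2\varphi_k+2\lambda$ has a second order expansion whose Hessian $H$ satisfies $\det H>\pi^{-2}$. By (10), almost every point qualifies. Take $U$ and $F_d$ from Lemma 1, and put $T_0:=F_d^2L_{k,\alpha(\omega_0)}^2$. Let $\Psi_0$ be $\Psi$ minus its tangent plane at $\omega_0$. At regular points, (4), (5), and (11) give

$$T_0=We^{-d^2(\Psi_0(\omega^k)+o(1))}\ \text{ if }\omega^k\in U,\qquad T_0\le We^{-cd^2}\ \text{ otherwise}.\tag{12}$$

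For the second statement, compare $L_{k,\alpha(\omega_0)}$ with $L_{k,\alpha(\omega')}$, where $\omega'$ is nearest to $\omega^k$.

Choose $0<\theta<1$ with $\det(\theta H)>\pi^{-2}$, and write $\|w\|_H^2=\langle Hw,w\rangle$. For a small fixed $\rho>0$, define

$$T_1:=e^{(1-\theta)\rho^2d^2/2}\sum_{\|(\theta H)^{-1}\nu\|_H\le2\rho d}\chi(\nu)\,e^{-\langle(\theta H)^{-1}\nu,\nu\rangle/2-d\langle\nu,\omega_0\rangle}z_k^\nu.$$

The exponents $\nu\in\mathbb Z^2$ in this sum are $O(\rho d)$, while both entries of $\alpha(\omega_0)$ are at least $\varepsilon d/2-1$. For small $\rho$, the product $T:=T_0T_1$ is therefore a polynomial. Both $T$ and $W$ have degree at most $(2+C_A'\varepsilon)d$, where $C'_A$ is independent of $\varepsilon$.

Let $t:=\|\omega^k-\omega_0\|_H$. Estimating each term gives

$$d^{-2}\log|T_1|\le(1-\theta)\rho^2/2+\theta\min\{t^2/2,\ 2\rho t\}+o(1).\tag{13}$$

If $t\le3\rho/2$, complete the square in the sum. Up to a positive factor and a negligible tail, it is the series of Lemma 4 with $Q=(\theta H)^{-1}$ and $y=d\theta H(\omega^k-\omega_0)$. In this range, $T_1$ thus has the right sign, and equality holds in (13).

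As $\rho\to0$, we have $\Psi_0=t^2/2+o(\rho^2)$ for $t\le4\rho$. By convexity, $\Psi_0\ge(2-o(1))\rho t$ for $t\ge4\rho$. Hence, for small $\rho$, the right side of (13) exceeds $\Psi_0$ by a positive constant if $t\le\rho/2$. It is smaller than $\Psi_0$ by a positive constant if $t\ge3\rho/2$. It is also $O(\rho)$ at all regular points, so outside $U$ it is absorbed by the second bound in (12).

We fix such a $\rho$, call $T$ a *patch*, and call $\{\omega:\|\omega-\omega_0\|_H<\rho/2\}$ its *core*. For large $d$, we have shown two properties at regular points.

* The patch has the right sign, or $|T|\le e^{-cd^2}W$.
* If $\omega^k$ is in the core, the patch has the right sign and $|T|\ge e^{cd^2}W$.

Cores are open and cover almost all of $\operatorname{int}A$. For each $k$, choose finitely many patches whose cores cover $\Omega_\kappa$ except for area less than $\delta/N$. This choice does not depend on $d$.

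*Step 3: the remaining points.* Put $\eta:=d^{-1}(\log|X|,\log|Z|)$ and $\Sigma:=\{-\kappa<\eta_1<2\eta_2<0\}$. Suppose that $\eta$ stays in a compact subset of $\Sigma$. Then $X$ and $Z$ tend to zero, so the point is near some vertex $k$. There, $|X|$ is comparable to $|x_ky_k|$, and $Z=x_k+y_k+O(\|z_k\|^2)$. Since $|X|/Z^2\to0$, one coordinate is much smaller than the other, and $|Z|$ is comparable to the larger one. Thus, up to $O(1/d)$,

$$\omega^k=(\eta_2,\eta_1-\eta_2)\quad\text{or}\quad\omega^k=(\eta_1-\eta_2,\eta_2).\tag{14}$$

These two linear maps preserve area and send $\Sigma$ onto the two halves of $\Omega_\kappa$. Let $O\subset\Sigma$ be the open set on which both images lie in chosen cores for every $k$. Then $|\Sigma\setminus O|<\delta$.

Take an open rectangle $\Gamma$ slightly larger than $[-\kappa,0]\times[-M',0]$. Choose finite unions of closed squares $O_1\subset O$ and $O_2\subset\Gamma\cap\{\eta_1>2\eta_2\}$ such that $|\Gamma\setminus(O_1\cup O_2)|<\delta$. Next, choose a smooth positive $\varrho$ on $\overline\Gamma$ with $\varrho\ge1$ outside $O_1\cup O_2$ and $\int_\Gamma\varrho<2\delta$. The polynomials (7) then have degree at most $2\sqrt\delta\,d$.

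Let $2\gamma>0$ be the minimum of $\eta_1-2\eta_2$ on $O_2$, and set

$$P_0:=P(X,Z)+d\sum\nolimits'b_\nu X^{\nu_1}Z^{\nu_2},\qquad V_0:=V(X,Z).$$

The primed sum runs over those $\nu$ with $\nu_1$ odd and $\nu_2$ even for which $\nabla\Phi(\nu/d)$ lies in $\{\eta_1-2\eta_2>\gamma\}$. The degrees of $P_0$ and $V_0$ are at most $C_S\sqrt\delta\,d$, where $C_S$ depends only on $X$ and $Z$. At regular points, Lemma 5(a) gives $|P_0|\le CdV_0$.

We claim that at regular points with $\eta\notin O_1$, the polynomial $P_0$ has the right sign and $|P_0|\ge cV_0$.

If $\eta\in O_2$, then $X<0$ by (8), so the right sign is negative. By Lemma 5(a), the primed sum is at most $-cV_0$. After multiplication by $d$, it dominates $P(X,Z)$.

If $\eta\notin O_1\cup O_2$, then $P(X,Z)$ has the claimed properties by Lemma 5(b) and (8). For $X<0$, the primed sum only helps. For $X>0$, (8) gives $\eta_1-2\eta_2\le O(1/d)$. All exponents in the primed sum then have distance at least $cd$ from $d(\nabla\Phi)^{-1}(\eta)$, so their contribution is negligible by Lemma 5(a). This proves the claim.

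Finally, consider

$$WP_0+V_0\sum_{\text{chosen patches}}T$$

at a regular point with $W>0$. The latter condition excludes only a null set. If $\eta\in O_1$, then by (14) some patch has the right sign and dominates all terms with the wrong sign. If $\eta\notin O_1$, the term $WP_0$ does so. The degree is at most $(2+C_A'\varepsilon+C_S\sqrt\delta)d$. Choosing first $\delta$ and then $\varepsilon$ small completes the proof. □

**Corollary 7.** *Let $E_d$ be the infimum, over real polynomials of degree at most $d$, of the area in $B$ on which the sign is not right. For every convex polygon with $N\ge1$ vertices,*

$$\lim_{d\to\infty}E_d^{1/d}=e^{-\pi/\sqrt N}.$$

*Proof.* Theorem 3 gives the lower bound. No three edge lines of a convex polygon meet in a point, so $|B\cap\{|X|<y\}|=O(y\log(1/y))$ as $y\to0$. For a nonzero polynomial $Z$, we have $|B\cap\{|Z|<y\}|=O(y^{1/\deg Z})$. To see this, make $Z$ monic in one variable by a linear change of coordinates and a scaling, and use Fubini's theorem. Now apply Theorem 6 with $M=\tau\deg Z$. □

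# 4 Best Error Rates of Pairwise Kernels

We first treat the one-dimensional version of the checker board task, where the answer is exact for any number and any lengths of the classes. Then we turn to the board itself.

## 4.1 Classes on a Line

Let a bounded interval be divided into $m$ classes by interior points $t_1<\dots<t_{m-1}$. For $m=2$, the function $(u-t_1)(v-t_1)$ has error zero.

**Theorem 8.** *For every $m\ge3$ and every choice of the points $t_j$, the kernel $K_{TL}$ satisfies*

$$\lim_{p\to\infty}e_p^{1/p}=\exp\Big(-\frac{\pi}{\sqrt{m-2}}\Big).$$

*Proof.* In one dimension, $\mathcal S_p$ is the space of polynomials of total degree at most $p$ in $w=(u+v,uv)$. Up to a null set, a pair is positive if and only if

$$(u-t_j)(v-t_j)=w_2-t_jw_1+t_j^2>0\quad\text{for all }j.$$

These inequalities define a convex polygon whose $m-2$ vertices are the images of the pairs $(t_j,t_{j+1})$. The map $(u,v)\mapsto w$ is a local diffeomorphism at these pairs. Hence Theorem 3 gives the lower bound.

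For the upper bound, apply Theorem 6 with a disc that contains the images of all pairs. Here $X=\prod_j(u-t_j)(v-t_j)$, so the pairs with $|X|<e^{-\tau p}$ have area $O(pe^{-\tau p})$. Since $Z$ is a nonzero polynomial in $(u,v)$, the pairs with $|Z|<e^{-Mp}$ have area $O(e^{-\tau p})$ if $M$ is large. □

## 4.2 Checker Board Task

Now the examples lie in $[0,m)^2$ with $m\ge2$, and a pair is positive if $\lfloor u\rfloor=\lfloor v\rfloor$. Let $r_m^-$ and $r_m^+$ be the lower and upper limits of $-p^{-1}\log e_p$ as $p\to\infty$.

**Theorem 9.** *For each of the kernels $K_{TL}$, $K_{ML}$, $K_{DS}$, and $K_{TM}$,*

$$r_m^+\le\frac\pi{m-1}\quad\text{for all }m\ge2,\qquad\lim_{m\to\infty}mr_m^-=\pi.$$

*Moreover, $r_2^-=r_2^+=\pi$.*

*Proof.* Suppose that, for infinitely many $p$, a decision function $f$ misclassifies a volume $O(e^{-\tau p})$. By Fubini's theorem, there is $s\in[1/4,3/4]^2$ such that $u\mapsto f(u,u+s)$ has the wrong sign on an area $O(e^{-\tau p})$. This polynomial has degree at most $2p$.

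The condition $\lfloor u_i\rfloor=\lfloor u_i+s_i\rfloor$ changes at the $2(m-1)$ points $j-s_i$ and $j$, where $1\le j<m$. Thus the set of positive pairs in this plane has $4(m-1)^2$ interior corners. Along a subsequence, $s$ converges. Theorem 3 gives $\tau/2\le\pi/(2(m-1))$, which proves the bound on $r_m^+$.

For the other direction, define

$$g(x):=m^{1-m}\prod_{j=1}^{m-1}(x-j),\qquad X_i:=g(u_i)g(v_i),\qquad Y_i:=\frac{1-(u_i-v_i)^2}{m^2}.$$

All $X_i$ and $Y_i$ lie in $[-1,1]$. Apart from a null set, $X_i>0$ means that $\lfloor u_i\rfloor$ and $\lfloor v_i\rfloor$ have the same parity. Hence a pair is positive exactly if $X_1,X_2,Y_1,Y_2$ are all positive.

Fix $0<\tau<\pi$. Take a convex open set $\Gamma\supset\overline{\Omega_\tau}$ of area less than $\pi^2/2$, and let $\varrho=1/(2|\Gamma|)$. The polynomials (7) have degree at most $d$. By Lemma 5, there is a constant $C_0$, depending only on $\tau$, such that for large $d$,

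$$V/C_0\le\sigma P\le C_0V\quad\text{at }(X_1,X_2)\text{ whenever }|X_1X_2|\ge e^{-\tau d}.$$

Since $|g|^{-a}$ is integrable for each $0<a<1$, the excluded pairs have volume at most $e^{-(\tau-o(1))d}$. For $m=2$, the conditions on $Y_i$ are redundant. Thus $P(X_1,X_2)\in\mathcal S_d$, together with (1), gives $r_2^-\ge\tau$.

For general $m$, use the polynomial $H(y):=\prod_{j=0}^{5d}(y+2^{-j})$, following Newman [1964]. For $2^{-5d}\le y\le1$, every factor of $|H(-y)/H(y)|$ is at most 1, and one of them is at most $1/3$. Fix an integer $L$ with $9^L>2C_0$, and put

$$f:=H(Y_1)^{2L}H(Y_2)^{2L}\Bigg(P(X_1,X_2)-V(X_1,X_2)\sum_{i=1}^2\Big(\frac{H(-Y_i)}{H(Y_i)}\Big)^{2L}\Bigg).$$

This is a polynomial in $\mathcal S_{p'}$ with $p'=(m-1)d+8L(5d+1)$.

We also exclude the pairs with some $|Y_i|<2^{-5d}$, which have volume $O(e^{-\pi d})$, and the null set where some $H(Y_i)$ vanishes. If both $Y_i$ are positive, the subtracted term is less than $V/C_0$, so $f$ has the sign of $P$. If one of them is negative, that term exceeds $C_0V$, so $f<0$. Thus all remaining pairs are classified correctly. By (1),

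$$r_m^-\ge\frac{\tau}{m-1+40L}.$$

Since $L$ does not depend on $m$, we may let $m\to\infty$ and then $\tau\to\pi$. □

Theorem 9 concerns large degrees. The next bound holds for every degree.

**Theorem 10.** *For all five kernels, all $m\ge2$, and all $p\ge1$,*

$$e_p\ge\frac1{128m^2}\exp\Big(-\frac{\sqrt2\,\pi p}{m-1}\Big).$$

*Proof.* Put $n:=2(m-1)$ and $T:=\sqrt2\pi p/(m-1)$. We may assume that the decision function $f$ is nonzero. Then $f(u,u+s)$ is a nonzero polynomial for almost every $s\in(0,1)^2$. At each of the $n^2$ corners found above, use the centered coordinates divided by $\rho_i:=\min\{s_i,1-s_i\}/2$. The corresponding squares are disjoint and consist of admissible pairs.

Let $R$ be the sum of the $n^2$ Ronkin functions, restricted to the negative quadrant. By Jensen's formula, a partial derivative of a Ronkin function is a mean number of zeros in a disc, with the other variable running over a circle. The discs along one row or column of corners are disjoint. Hence $\nabla R\in[0,2pn]^2$ almost everywhere, and $\mu_R$ has mass at most $(2pn)^2$.

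Let $\theta(w)$ be the fraction of corners at which all four real points with $\operatorname{Log}z=w$ have the right sign. The square root of the determinant is superadditive on positive semidefinite $2\times2$ matrices. Thus Lemma 2 and (A) give $\det\nabla^2R\ge(n^2\theta/\pi)^2$ almost everywhere. It follows that $\int\theta^2\le T^2/2$.

Under this constraint and $0\le\theta\le1$, the integral of $\theta^2e^{w_1+w_2}$ is largest when $\theta$ is the indicator function of $\Omega_T$. Since $1-\theta\ge(1-\theta^2)/2$, the area with the wrong sign is at least

$$n^2\rho_1\rho_2\int(1-\theta)e^{w_1+w_2}\,\mathrm dw\ge\tfrac12n^2\rho_1\rho_2(1+T)e^{-T}.$$

The integral of $\rho_1\rho_2$ over $s$ is $1/64$. The misclassified volume is therefore at least $(m-1)^2e^{-T}/32$. The larger of the two error rates is at least this volume divided by $m^4$, and $m-1\ge m/2$. □

**Remark 11.** The function $2-\|u-v\|^2$ is a decision function of $K_{ML}$ with a linear standard kernel. It has no false non matches, and its false match rate is at most $2\pi/(m^2-1)$. By Theorem 10, none of the five kernels improves on this by more than an absolute factor as long as $p\le m$. This is consistent with the experiments of Brunner et al. [2011], which use $m=25$ and degrees one and two.

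# 5 Final Remarks

We determined the exact exponential rate at which the sign of a polynomial can approximate a convex polygon. It depends only on the number of vertices. This gives the exact error exponent of the tensor learning pairwise kernel for classes on a line. On the checker board, it leads to exponents asymptotic to $\pi/m$ for four kernels, although these kernels lose different information about a pair.

The exact exponent of the board for a fixed $m\ge3$ remains open. Theorem 3 also applies to nonconvex polygons, but we proved the matching upper bound only for convex ones.

Our results describe the best decision function that a kernel admits. The lower bounds therefore hold for every training method and every training set. The upper bounds give no control of the margin, and we do not claim that a soft margin SVM with a moderate penalty parameter finds these functions.
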